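\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\bD}{\bm D}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bmu}{\bm\mu}

\title{Statistical Mechanics of On-line Learning from the Nearest Answer of Ensemble Teachers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study a student who hears the answers of $K$ ensemble teachers and learns only from the answer nearest to its own. The model is that of Miyoshi and Okada, with noiseless linear perceptrons, uniform direction cosines, Gaussian inputs and a random initial student, in the thermodynamic limit. It is proven that, as the learning rate $\eta$ tends to zero, the student settles at the mean of the teachers for every $K\ge2$ except $K=2$, $4$ and $6$. For these three numbers the mean repels the student at every learning rate. In the limit $K\to\infty$, the normalized squared distance from the mean is $\eta/(2+2\eta)$, in place of the value $\eta/(2-\eta)$ known for a random choice of teachers. In this limit the student outperforms every teacher and gains from their variety at every fixed $\eta>0$, so that neither the reversal at $\eta=1$ nor the divergence at $\eta=2$ occurs. The divergence moves to $\eta\simeq2\frac{1-q}{1+q}\ln K$, where $q$ is the direction cosine among the teachers.

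keywords: ensemble teachers, on-line learning, confirmation bias, generalization error, learning rate

\section{Introduction}
In on-line learning, a student adjusts its weights once for each example and does not see that example again. When the input dimension is large, this random process is described by deterministic equations for a few order parameters \cite{Saad}. Such equations allow one to compute what a student gains from teachers who are themselves imperfect.

Miyoshi and Okada \cite{MO} considered $K$ linear ensemble teachers placed around a true teacher, and a student who consults them in turn or at random. At a small learning rate $\eta$ this student approaches the mean of the teachers, which is better than any one of them. The variety of the teachers helps for $\eta<1$ and harms for $1<\eta<2$, and learning diverges for $\eta>2$. The model has since been extended to nonlinear perceptrons \cite{Utsumi,HM}, slow switching \cite{Slow} and mobile teachers \cite{HH}. In these studies, the teacher to be consulted is chosen without regard to its answer.

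A human student, however, tends to prefer the teacher who says what the student already thinks. A related preference is now used deliberately when a language model is trained on the answers of several other models \cite{Hu}. We therefore ask whether a student who always adopts the \emph{nearest answer} still benefits from the ensemble. One might expect it to become a copy of one teacher, because the global minima of its loss are the teachers themselves.

The closest earlier result supports this expectation. For $K=2$, after a shift of the origin, the rule is the randomized Kaczmarz method for real phase retrieval \cite{Wei}. For spherical inputs of high dimension, and for $\eta=1$ or small $\eta$, Tan and Vershynin \cite{TV} proved that it converges to one of the two solutions from an arbitrary initial point, with probability at least $0.8-o(1)$. For more candidates, the least loss over a set of labels is used in partial-label learning \cite{Cabannes,Cheng}. The consistency theorems there concern global minimizers and assume that the true label is a candidate, whereas all our teachers may be wrong. Our loss is also a moment of the smallest modulus of correlated Gaussian variables. Minimizing such moments over correlation matrices is a separate problem \cite{Kunisky}. We know of no analysis of the present dynamics for $K\ge3$.

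In this paper we treat noiseless teachers with uniform direction cosines, Gaussian inputs and a random initial student, in the thermodynamic limit. It is proven that two teachers are exceptional. As $\eta\to0$, the student settles at the mean of the teachers if and only if $K\notin\{2,4,6\}$. In the limit $K\to\infty$, the student is better than every teacher, and variety helps, at every fixed $\eta>0$. We also determine the leading order of the learning rate at which learning diverges, which is proportional to $\ln K$.

\section{Model}
The true teacher $\bm A$, the ensemble teachers $\bm B_1,\dots,\bm B_K$ with $K\ge2$, and the student $\bm J$ are vectors in $\mathbb R^N$. The teachers are fixed and satisfy
\begin{equation}
\|\bm A\|^2=\|\bm B_k\|^2=N,\qquad \bm A\cdot\bm B_k=R_BN,\qquad \bm B_k\cdot\bm B_l=qN\quad(k\ne l),
\end{equation}
where $0\le q<1$. When $K\to\infty$ we assume $q\ge R_B^2$, so that such ensembles exist. The components of the initial student $\bm J^0$ are independent $\mathcal N(0,1)$ variables. The components of the inputs $\bm x^m$ are independent $\mathcal N(0,1/N)$ variables. The answer of each machine is the inner product of its weight with the input, without noise. We write $\av{\cdot}$ for an expectation, $\phi_r$ for the density of $\mathcal N(0,r)$, and $\phi=\phi_1$.

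At step $m$ the student selects the nearest answer and takes a gradient step:
\begin{align}
\kappa&=\arg\min_k\,|\bm B_k\cdot\bm x^m-\bm J^m\cdot\bm x^m|,\\
\bm J^{m+1}&=\bm J^m+\eta\,(\bm B_\kappa\cdot\bm x^m-\bm J^m\cdot\bm x^m)\,\bm x^m .\label{eq:rule}
\end{align}
Here $\eta>0$ is constant, and ties have probability zero. The learning rule differs from that of \cite{MO} only in the choice of $\kappa$.

We call $\bm C=K^{-1}\sum_k\bm B_k$ the \emph{consensus}, and use the scaled variables
\begin{equation}
\bb_k=\frac{\bm B_k-\bm C}{\sqrt{N(1-q)}},\qquad
\bD=\frac{\bm J-\bm C}{\sqrt{N(1-q)}},\qquad \bxi=\sqrt N\,\bm x .
\end{equation}
Then $\bb_k\cdot\bb_l=\delta_{kl}-1/K$. The $\bb_k$ form a regular simplex in a subspace $V$ of dimension $K-1$, and $\bm A$ and $\bm C$ are orthogonal to $V$. Equation (\ref{eq:rule}) becomes
\begin{equation}
\bD^{m+1}=\bD^m+\frac{\eta}{N}\,f\,\bxi,\qquad f=(\bb_\kappa-\bD^m)\cdot\bxi .\label{eq:D}
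\end{equation}

Time is $t=m/N$. Limits are taken in the following order: first $N\to\infty$, then $t\to\infty$, and finally $\eta\to0$ or $K\to\infty$. For finite $N$, we say that a property holds \emph{for an exponentially long time} if, for large $N$, it holds for all $m\le e^{cN}$ with probability at least $1-e^{-cN}$. The constant $c>0$ may depend on every parameter except $N$.

\section{Theory}
\subsection{Generalization error}
The generalization error of the student is
\[
\epsilon_J=\tfrac12\av{(\bm A\cdot\bm x-\bm J\cdot\bm x)^2}=\frac{\|\bm A-\bm J\|^2}{2N}.
\]
Those of an ensemble teacher and of the consensus are
\begin{equation}
\epsilon_B=1-R_B,\qquad \epsilon_C=\epsilon_B-\frac{1-q}{2}\Big(1-\frac1K\Big).
\end{equation}
As order parameters we take the projection $\ba$ of $\bD$ onto $V$, together with
\[
r=\|\bD-\ba\|^2,\qquad z=(\bm J-\bm C)\cdot(\bm C-\bm A)/N .
\]
The vector $\ba$ measures the preference of the student for particular teachers. It vanishes exactly when the student is equidistant from all of them. In these variables,
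\begin{equation}
\epsilon_J=\epsilon_C+\frac{1-q}{2}\,(\|\ba\|^2+r)+z .\label{eq:eg}
\end{equation}
As $N\to\infty$, the initial values are
\begin{equation}
\ba=\bm0,\quad r=r_0=\tau_0+\frac1K,\quad z=R_B-q-\frac{1-q}{K},\quad\text{where }\tau_0=\frac{1+q}{1-q}\ge1 .\label{eq:init}
\end{equation}

\subsection{Differential equations for order parameters}
Define the loss
\[
L(\bD)=\av{f^2}=\av{\min_k\,((\bb_k-\bD)\cdot\bxi)^2}.
\]
It depends only on $(\ba,r)$, so we may regard it as a function on $V\oplus\mathbb R$ that does not depend on $N$.

Put $w_k=\bb_k\cdot\bxi$ and $\bmu_{kl}=(\bb_k+\bb_l)/2$. Let $\Delta_{kl}=|w_k-w_l|$ if no other $w_j$ lies between $w_k$ and $w_l$, and let $\Delta_{kl}=0$ otherwise. For distinct $w_k$ and real $u$,
\begin{equation}
\begin{split}
\min_k(w_k-u)^2={}&u^2-(w_{\max}+w_{\min})u+\frac{w_{\max}^2+w_{\min}^2}{2}\\
&-\sum_{k<l}\Delta_{kl}\Big|u-\frac{w_k+w_l}{2}\Big| .
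\end{split}\label{eq:min}
\end{equation}
Indeed, the two sides agree for large $u$ and have the same distributional second derivative. The vector $\av{(w_{\max}+w_{\min})\bxi}$ lies in $V$ and is invariant under permutations of the teachers, so it is zero. Hence
\begin{equation}
L(\bD)=\|\bD\|^2+\text{const}-\sum_{k<l}\av{\Delta_{kl}\,|(\bD-\bmu_{kl})\cdot\bxi|}.\label{eq:L}
\end{equation}
For $r>0$, the absolute values are convolved with $\phi_r$. Therefore $L$ is smooth there, and it is real analytic in $r$.

We have $\nabla L=-2\av{f\bxi}$. By Eq.~(\ref{eq:D}), $N$ times the mean increments of the order parameters equal, up to $O(1/N)$, the right-hand sides of
\begin{equation}
\frac{d\ba}{dt}=-\frac\eta2\nabla_{\ba}L,\qquad
\frac{dr}{dt}=\eta^2L-2\eta r\,\partial_rL,\qquad
\frac{dz}{dt}=-\eta z\,\partial_rL .\label{eq:ode}
\end{equation}
By \emph{the solution} we mean the solution with the initial values (\ref{eq:init}). A steady state with $r>0$ is called \emph{stable} if all eigenvalues of its Jacobian have negative real parts, and \emph{unstable} if one has a positive real part. The following standard form of self-averaging is proven in Appendix~\ref{app:N}.

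\begin{lemma}\label{lem:N}
Fix $T,\varepsilon>0$. For large $N$, with probability at least $1-e^{-cN}$, the order parameters at every step $m\le NT$ are within $\varepsilon$ of the solution at $t=m/N$. If the solution converges to a stable steady state, this approximation holds for an exponentially long time.
\end{lemma}

By symmetry, $\nabla_{\ba}L=\bm0$ at $\ba=\bm0$, so the solution keeps $\ba=\bm0$. With
\[
F(r)=L(\bm0,r),\qquad \Lambda(r)=\frac{2rF'(r)}{F(r)},
\]
the equations reduce to
\begin{equation}
\frac{dr}{dt}=\eta F(r)\,(\eta-\Lambda(r)),\qquad \frac{dz}{dt}=-\eta F'(r)\,z .\label{eq:red}
\end{equation}
If $r(t)$ tends to a root $r^*$ of $\Lambda(r)=\eta$, then $F'(r^*)>0$ and $z\to0$. Consequently,
\begin{equation}
\epsilon_J\to\epsilon_J^*=\epsilon_C+\frac{1-q}{2}\,r^* .\label{eq:steady}
\end{equation}

\subsection{Stability of the steady states}
At finite $N$, fluctuations give the student a slight preference $\ba\ne\bm0$, which the selection of answers might amplify. The next lemma shows that $F$ alone decides whether this happens.

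\begin{lemma}\label{lem:H}
For $r>0$, the Hessian of $L$ with respect to $\ba$ at $\ba=\bm0$ is $2\nu(r)$ times the identity, where
\begin{equation}
\nu(r)=F'(r)-\frac{2rF''(r)}{K-1}.\label{eq:nu}
\end{equation}
For $K\ge3$, the limit $\lambda_K=F'(0+)$ exists and $rF''(r)\to0$ as $r\to0$. Moreover, $L$ is then of class $C^2$ near $\bD=\bm0$, its gradient at $\bm 0$ vanishes, and its Hessian at $\bm 0$ is $2\lambda_K$ times the identity.
\end{lemma}

\begin{proof}
Let $\bxi_V$ be the projection of $\bxi$ onto $V$, and put
$\Gamma_r(\bxi_V)=\sum_{k<l}\Delta_{kl}\,\phi_r(\bmu_{kl}\cdot\bxi_V)$.
Differentiating Eq.~(\ref{eq:L}) at $\ba=\bm0$ gives
\begin{equation}
F'(r)=1-G(r),\qquad G(r)=\av{\Gamma_r},\label{eq:G}
\end{equation}
and $\nabla_{\ba}^2L=2\,\mathrm{Id}-2\av{\Gamma_r\,\bxi_V\bxi_V^{\mathsf T}}$. The permutations act irreducibly on $V$, so this symmetric matrix is a multiple of the identity, and it suffices to find its trace. For $\sigma>0$ we have $\Gamma_r(\sigma\bxi_V)=\Gamma_{r/\sigma^2}(\bxi_V)$. Taking means and differentiating at $\sigma=1$ yields
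\[
\av{\Gamma_r\,\big(\|\bxi_V\|^2-(K-1)\big)}=-2rG'(r),
\]
which proves Eq.~(\ref{eq:nu}).

For $\bm y\neq\bm0$ in $V\oplus\mathbb R$, the distributional Hessian of $\bm y\mapsto\av{\Delta_{kl}|\bm y\cdot\bxi|}$ is
\[
\sqrt{2/\pi}\,\|\bm y\|^{-1}\av{\Delta_{kl}\,\bxi\bxi^{\mathsf T}\,\middle|\,\bm y\cdot\bxi=0}.
\]
The function $\Delta_{kl}$ is continuous off the hyperplanes $w_i=w_j$. By dominated convergence, this Hessian is continuous wherever $\bm y$ is not parallel to any $\bb_i-\bb_j$. For $K\ge3$ this is the case near $\bm y=-\bmu_{kl}$, since $\bmu_{kl}$ is orthogonal to none of the $\bb_h$, while $\bb_i-\bb_j$ is orthogonal to $\bb_h$ for $h\ne i,j$. Thus $L$ is $C^2$ near the origin.

The function $L$ is even in the coordinate $\sqrt r$, and its second derivative in that coordinate at $\ba=\bm0$ is $2F'+4rF''$. Hence $F'$ and $F'+2rF''$ have the same limit as $r\to0$. Equation (\ref{eq:nu}) then gives $\nu(r)\to\lambda_K$. The gradient and the mixed derivatives vanish at the origin by symmetry.
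\end{proof}

At a steady state $(\bm0,r^*,0)$, the Jacobian of Eq.~(\ref{eq:ode}) is diagonal, with entries
\begin{equation}
-\eta\,\nu(r^*),\qquad -\eta F(r^*)\Lambda'(r^*),\qquad -\eta F'(r^*).\label{eq:jac}
\end{equation}
The state is therefore stable if $\nu(r^*)>0$ and $\Lambda'(r^*)>0$.

The next two lemmas, proven in Appendices \ref{app:sign} and \ref{app:K}, give the properties of $F$ that we need.

\begin{lemma}\label{lem:sign}
For every $K\ge2$, $F'(r)>0$ when $r\ge1/K$. If $K\notin\{2,4,6\}$, then $F'(r)>0$ for all $r>0$, and $\lambda_K>0$. The first values are
\[
\lambda_3=1,\qquad\lambda_4=-0.582\ldots,\qquad\lambda_5=0.2079\ldots,\qquad\lambda_6=-0.0177\ldots.
\]
\end{lemma}

\begin{lemma}\label{lem:K}
Fix $q$ and let $K\to\infty$.
\begin{enumerate}
\item[(i)] $K^2F(r)\to\pi(1-2r)^{-1/2}$, together with the first two derivatives, uniformly on compact subsets of $(0,1/2)$.
\item[(ii)] For every $H>0$ there is $r_1<1/2$ such that $\Lambda>H$ on $[r_1,r_0]$ for all large $K$.
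\item[(iii)] For $0<\varepsilon<1/2$,
\[
\min_{[1/2+\varepsilon,\,r_0]}\Lambda\ge\Big(\frac2{\tau_0}-o(1)\Big)\ln K,\qquad
\sup_{[r_0,\infty)}\Lambda\le\Big(\frac2{\tau_0}+o(1)\Big)\ln K .
\]
\end{enumerate}
\end{lemma}

\section{Results and Discussion}
For comparison, the noiseless steady state obtained in \cite{MO} for teachers used in turn or at random is given by Eq.~(\ref{eq:steady}) with
\begin{equation}
r^*=\Big(1-\frac1K\Big)\frac{\eta}{2-\eta},\qquad 0<\eta<2 .\label{eq:MO}
\end{equation}
That student reaches the consensus as $\eta\to0$ for every $K$. With the nearest answer, there are exactly three exceptions.

\begin{theorem}\label{thm:1}
Consider the model of Section 2 with fixed $K\ge2$.
\begin{enumerate}
\item[(a)] If $K\notin\{2,4,6\}$, then for all sufficiently small $\eta$ the solution converges to a stable steady state $(\bm0,r^*,0)$, and
\[
r^*=\frac{F(0)}{2\lambda_K}\,\eta+o(\eta).
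\]
In particular, $\epsilon_J^*\to\epsilon_C<\epsilon_B$ as $\eta\to0$.
\item[(b)] If $K\in\{2,4,6\}$, there is $\rho>0$, depending only on $K$, such that for every $\eta>0$ we have $\|\bD^m\|^2\ge\rho$ for an exponentially long time. For all sufficiently small $\eta$, every steady state with $\ba=\bm0$ is unstable.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemmas \ref{lem:H} and \ref{lem:sign}, as $r\to0$ we have $\Lambda\to0$, $\Lambda'\to2\lambda_K/F(0)>0$ and $\nu\to\lambda_K>0$. Choose $r_1<r_0$ such that $\Lambda'$ and $\nu$ are positive on $(0,r_1]$. By Lemma \ref{lem:sign}, $\eta_0=\min_{[r_1,r_0]}\Lambda$ is positive. For $\eta<\eta_0$, the equation $\Lambda=\eta$ has exactly one root $r^*$ in $(0,r_0]$, and $r^*<r_1$. Equation (\ref{eq:red}) shows that $r(t)$ decreases to $r^*$, and Eq.~(\ref{eq:jac}) gives stability. The expansion follows from the limit of $\Lambda'$.

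(b) We first show that $\bD\cdot\nabla L<0$ for small $\bD\ne\bm0$. For $K=4$ and $6$ this follows from Lemma \ref{lem:H} and $\lambda_K<0$. For $K=2$,
\[
L=\|\bD\|^2+\tfrac12-2\av{|\bb_1\cdot\bxi|\,|\bD\cdot\bxi|}.
\]
The last mean is homogeneous of degree one in $\bD$ and is at least a positive constant times $\|\bD\|$, so the inequality holds again.

Equation (\ref{eq:D}) and the homogeneity of $f$ in $\bxi$ give
\begin{equation}
N\av{\|\bD^{m+1}\|^2-\|\bD^m\|^2\,\middle|\,\bD^m=\bD}=-\eta\,\bD\cdot\nabla L+\eta^2\Big(1+\frac2N\Big)L .\label{eq:drift}
\end{equation}
Since $L(\bm0)>0$, there is a ball $\|\bD\|^2\le3\rho<1$, independent of $\eta$, in which this drift is at least $\eta^2L(\bm0)/2$. Appendix~\ref{app:N} deduces the first assertion from this bound.

For the second assertion, note that $F'<0$ near $r=0$. On $[1/K,\infty)$, the function $\Lambda$ is positive, and it tends to $2$ because $G(r)=O(r^{-1/2})$. Hence, as $\eta\to0$, the roots of $\Lambda=\eta$ stay in a compact subset of $(0,\infty)$ and approach zeros of $F'$. Since $F'$ is analytic and not identically zero, $|F''|/F'\to\infty$ uniformly at these roots. If $F''>0$, then $\nu<0$ by Eq.~(\ref{eq:nu}). If $F''<0$, then $\Lambda'/\Lambda=1/r+F''/F'-F'/F<0$. In both cases Eq.~(\ref{eq:jac}) has a positive entry.
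\end{proof}

For a large ensemble the learning rate need not be small.

\begin{theorem}\label{thm:2}
In the model of Section 2, fix $q$, $R_B$ and any $\eta>0$. For all sufficiently large $K$, the solution converges to a stable steady state $(\bm0,r^*,0)$. As $K\to\infty$,
\begin{equation}
r^*\to\frac{\eta}{2(1+\eta)},\qquad
\epsilon_J^*\to\epsilon_B-(1-q)\,\frac{2+\eta}{4(1+\eta)} .\label{eq:law}
\end{equation}
\end{theorem}

\begin{proof}
Put $r_\infty=\eta/(2+2\eta)$. By Lemma \ref{lem:K}(ii), there is $r_1\in(r_\infty,1/2)$ such that $\Lambda>\eta$ on $[r_1,r_0]$ for large $K$. On $[r_\infty/2,r_1]$, Lemma \ref{lem:K}(i) shows that $\Lambda\to2r/(1-2r)$ uniformly, together with its derivative. Thus $\Lambda=\eta$ has exactly one root $r^*$ in that interval, with $r^*\to r_\infty$ and $\Lambda'(r^*)>0$, and $r(t)$ decreases to it. Equation (\ref{eq:nu}) gives $K^2\nu(r^*)\to\pi(1-2r_\infty)^{-3/2}>0$, so the state is stable. The error follows from Eq.~(\ref{eq:steady}).
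\end{proof}

In the same limit, Eq.~(\ref{eq:MO}) gives the error $\epsilon_B-(1-q)(1-\eta)/(2-\eta)$. There, the coefficient of the variety $1-q$ changes sign at $\eta=1$ and diverges at $\eta=2$. In Eq.~(\ref{eq:law}) it stays between $-1/2$ and $-1/4$. For example, take the values $R_B=0.7$ and $q=0.49$ used in \cite{MO}, for which $\epsilon_B=0.3$. The steady errors in the limit $K\to\infty$ are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
$\eta$ & $0.5$ & $1$ & $1.5$ & $2$ & $4$\\ \hline
in turn or at random & $0.130$ & $0.300$ & $0.810$ & $\infty$ & $\infty$\\
nearest answer & $0.088$ & $0.109$ & $0.122$ & $0.130$ & $0.147$
\end{tabular}
\end{center}
The price of this improvement is speed. By Eq.~(\ref{eq:jac}) and Lemma \ref{lem:K}(i), the relaxation rate of $r$ is asymptotic to $2\pi\eta(1+\eta)^{5/2}/K^2$, whereas the rates in \cite{MO} do not depend on $K$.

We next locate the divergence.

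\begin{theorem}\label{thm:3}
In the model of Section 2, fix $q$, $R_B$ and $\alpha>0$. Put $\eta=\alpha\ln K$ and $\alpha_c=2(1-q)/(1+q)$. If $\alpha<\alpha_c$, the solution converges for all large $K$, and $\epsilon_J^*\to\epsilon_B-(1-q)/4$ as $K\to\infty$. If $\alpha>\alpha_c$, then for all large $K$ the error of the solution tends to infinity as $t\to\infty$.
\end{theorem}

\begin{proof}
Note that $\alpha_c=2/\tau_0$. Let $\alpha<\alpha_c$ and $0<\varepsilon<1/2$. For large $K$, Lemma \ref{lem:K} gives $\Lambda>\eta$ on $[1/2+\varepsilon,r_0]$ and $\Lambda(1/2-\varepsilon)<\eta$. Hence $r(t)$ decreases to a root within $\varepsilon$ of $1/2$, and Eq.~(\ref{eq:steady}) applies.

If $\alpha>\alpha_c$, then $\Lambda<\eta$ on $[r_0,\infty)$ for large $K$, so $r(t)\to\infty$. Since $F'>0$ there, $z$ stays bounded, and Eq.~(\ref{eq:eg}) diverges.
\end{proof}

The constant $\alpha_c$ depends on the initial condition through $\tau_0$. Theorem \ref{thm:3} concerns the limit $N\to\infty$ only. The states in Theorems \ref{thm:1}(a) and \ref{thm:2} are stable, so by Lemma \ref{lem:N} they also persist for an exponentially long time at finite $N$.

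The following picture may explain these results, although the proofs do not use it. The answers of many teachers are densest near the answer of the consensus. The nearest answer is therefore slightly more likely to lie on the inner side of the student's answer than on the outer side, and this gives a restoring force. The force and the mean squared update are both of order $K^{-2}$, so their balance at $r^*$ has a finite limit. An opposing effect arises when the answers split into two camps with the student in the gap. A small preference then decides which camp is heard, and is reinforced. Such a gap is most easily centered on the consensus when the camps are equal in size, which requires an even $K$. Lemma \ref{lem:sign} shows that the opposing effect wins narrowly at $K=6$ and loses from $K=8$ on.

Some questions remain open. We have not identified the final state for $K=4$ and $6$, nor classified intermediate learning rates at small $K$. Each $\bm J=\bm B_k$ is an absorbing state, and we make no claim about $m\to\infty$ at fixed $N$.

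\section{Conclusion}
We analyzed a linear student who learns only from the nearest answer of $K$ noiseless ensemble teachers with uniform direction cosines, for Gaussian inputs and a random initial student in the thermodynamic limit. As $\eta\to0$, the student reaches the consensus exactly when $K\notin\{2,4,6\}$. As $K\to\infty$, its normalized squared distance from the consensus is $\eta/(2+2\eta)$, and the variety of the teachers helps at every fixed learning rate. To leading order in large $K$, learning diverges above $\eta=2\frac{1-q}{1+q}\ln K$.

\appendix
\section{Finite dimension}\label{app:N}
The event $\|\bxi\|^2>2N$ has probability at most $e^{-N/8}$. We may therefore study the process that skips such inputs, since it coincides with the original one for an exponentially long time. While $\|\bD\|$ is bounded, skipping changes the mean increments by exponentially small amounts. Also, $|f|\le|(\bb_1-\bD)\cdot\bxi|$. Hence $N$ times the increment of $\ba$, $r$, $z$ or $\|\bD\|^2$ is bounded by a fixed number of absolute products of two Gaussian variables with bounded variances. It thus has a uniformly bounded exponential moment.

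\begin{proof}[Proof of Lemma \ref{lem:N}]
The initial order parameters are within any fixed distance of (\ref{eq:init}), except with probability $e^{-cN}$. Stop the process when it leaves a compact neighborhood, inside $\{r>0\}$, of the solution on $[0,T]$. The vector field (\ref{eq:ode}) is Lipschitz there. By Bernstein's inequality for martingales, the accumulated fluctuation up to step $NT$ exceeds a fixed positive number with probability at most $e^{-cN}$. The discrete Gronwall inequality gives the first assertion.

Around a stable steady state, choose a small ball $U$ and a time $T$ such that all trajectories starting in $U$ stay within $\varepsilon/4$ of that state and lie, at time $T$, in the concentric ball of half the radius. The preceding estimate is uniform over starting points in $U$. Each block of $\lceil NT\rceil$ steps therefore stays within $\varepsilon/2$ of the steady state and ends in $U$, except with probability $e^{-cN}$. A union bound over $e^{cN/2}$ blocks completes the proof.
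\end{proof}

\begin{proof}[Proof of the first assertion of Theorem \ref{thm:1}(b)]
Put $W_m=\exp(-\vartheta N\|\bD^m\|^2)$. In the ball $\|\bD\|^2\le3\rho$, the positive drift (\ref{eq:drift}) and the exponential moment give $\av{W_{m+1}\mid\bD^m}\le W_m$ for all sufficiently small $\vartheta>0$.

Outside the ball, a step has length at most $\eta\sqrt{2/N}\,|(\bb_1-\bD)\cdot\bxi|$, and $\|\bb_1-\bD\|$ is at most a constant times $\|\bD\|$. The probability of landing in $\|\bD\|^2\le2\rho$ is thus at most $e^{-cN}$. The same bound holds for the initial point, since $r_0>1$. Taking $2\vartheta\rho\le c$, we obtain $\av{W_m}\le2(m+1)e^{-2\vartheta\rho N}$. Markov's inequality gives
\[
P(\|\bD^m\|^2\le\rho)\le2(m+1)e^{-\vartheta\rho N},
\]
and we sum this over $m\le e^{\vartheta\rho N/4}$.
\end{proof}

\section{Sign of $F'$}\label{app:sign}
This appendix proves Lemma \ref{lem:sign}. All decimal numbers are values of the elementary expressions shown. We have $F(r)=\av{\min_kX_k^2}$, where $X$ is a centered Gaussian vector with
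\begin{equation}
\av{X_kX_l}=\delta_{kl}+r-1/K .\label{eq:cov}
\end{equation}

\subsection{The range $r\ge1/K$}
Here $X_k=g_k-Y$, with independent $g_k\sim\mathcal N(0,1)$ and $Y\sim\mathcal N(0,\tau)$, where $\tau=r-1/K$. Put
\[
h(y)=\av{\min_k(g_k-y)^2},\qquad p(y,s)=P(|g_1-y|\le s).
\]
Then $F=\av{h(Y)}$ and $F'=\frac12\av{h''(Y)}$. Apply Eq.~(\ref{eq:min}) to the $g_k$, and use the identity $1=K(K-1)\int_0^\infty p\,\partial_sp\,(1-p)^{K-2}ds$. This gives
\[
\frac{h''(y)}2=K(K-1)\int_0^\infty\big[p\,\partial_sp-4s\,\phi(y+s)\phi(y-s)\big](1-p)^{K-2}\,ds .
\]
Now $\partial_sp=2\phi(y)e^{-s^2/2}\cosh(sy)\ge2\phi(y)e^{-s^2/2}$, and hence
\begin{equation}
p>2s\,\phi(y)e^{-s^2/2}\qquad(s>0).\label{eq:p}
\end{equation}
Since $\phi(y+s)\phi(y-s)=\phi(y)^2e^{-s^2}$, the bracket is positive. Therefore $F'>0$.

\subsection{Exact expressions for small $K$}
Let $\Phi_K(r)=\av{1-\exp(-\min_kX_k^2)}$ for the covariance (\ref{eq:cov}). For $K\ge3$ put
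\[
v=\frac{K-2}{2K},\qquad \tilde r=\frac{r}{4v(v+r)} .
\]
We claim that the function $G$ in Eq.~(\ref{eq:G}) is
\begin{equation}
G(r)=\frac{K(K-1)}{\pi\sqrt{2(v+r)}}\;\Phi_{K-2}(\tilde r).\label{eq:rec}
\end{equation}
The variables $w_\pm=(w_1\pm w_2)/2$ have variances $v$ and $1/2$. They are independent of each other and of the deviations $w'_j$ of $w_3,\dots,w_K$ from their own mean. Also, $w_j-w_+=w'_j-w_+/(2v)$. If $d=\min_{j\ge3}|w_j-w_+|$, then $\Delta_{12}=2|w_-|\,1_{\{|w_-|<d\}}$, whose mean over $w_-$ is $2(1-e^{-d^2})/\sqrt\pi$. The weight $\phi_r(w_+)$ has mean $(2\pi(v+r))^{-1/2}$ and changes the variance of $w_+$ to $vr/(v+r)$. Summing over the $K(K-1)/2$ pairs proves Eq.~(\ref{eq:rec}).

\paragraph{$K=3$.} Since $\Phi_1(\tilde r)=1-(1+2\tilde r)^{-1/2}$,
\[
G(r)=\frac{6\sqrt3}{\pi}\big[(1+6r)^{-1/2}-(1+24r)^{-1/2}\big].
\]
The bracket is largest when $1+24r=4^{2/3}(1+6r)$, where it is $0.2599\ldots$. Hence $G<0.87$ for all $r$, and $\lambda_3=1$.

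\paragraph{$K=4$.} Since $\Phi_2(0)=1-1/\sqrt2$, we have $\lambda_4=1-12(\sqrt2-1)/\pi=-0.582\ldots$.

\paragraph{$K=5$.} For three variables at $r=0$, polar coordinates give $\min_kX_k^2=\frac23R^2\sin^2\theta$. Here $R^2$ is exponential with mean $2$, and $\theta$ is independent and uniform on $[0,\pi/6]$. Thus
\[
\Phi_3(0)=1-\frac6\pi\int_0^{\pi/6}\frac{d\theta}{1+\frac43\sin^2\theta}
=1-\frac6\pi\sqrt{\frac37}\arccos\frac34=0.09636\ldots,
\]
and $\lambda_5=1-20\,\Phi_3(0)/(\pi\sqrt{0.6})=0.2079\ldots$.

Passing from $0$ to $\tilde r$ adds a common independent $\mathcal N(0,\tilde r)$ variable to the three variables. Keeping the index that is minimal before this shift, and using $(1-e^{-y^2})''\le2$, we obtain $\Phi_3(\tilde r)\le\Phi_3(0)+\tilde r$. If $r\le1/105$, then $\tilde r\le1/39$, and
\[
G(r)\le8.22\sqrt{1-1.2\tilde r}\,(0.0964+\tilde r)\le8.22\,(0.0964+0.943\,\tilde r)<0.992 .
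\]
The range $1/105\le r<1/5$ is treated in Section \ref{app:fourier}.

\paragraph{$K=6$.} For four variables at $r=0$, the numbers $|X_k|$ are $|y_1\pm y_2\pm y_3|/2$, where $\bm y$ is a standard Gaussian vector in $\mathbb R^3$. There are $48$ equivalent cones. On the cone $y_1\ge y_2\ge y_3\ge0$, the minimum is $|\bm e\cdot\bm y|/2$ with $\bm e=(1,-1,-1)$. The weight $\exp(-(\bm e\cdot\bm y)^2/4)$ has mean $\sqrt{2/5}$ and changes the covariance of $\bm y$ to $\mathrm{Id}-\bm e\bm e^{\mathsf T}/5$. The three correlations among $y_3$, $y_2-y_3$ and $y_1-y_2$ are then $-\sqrt{5/8}$, $-\sqrt{5/12}$ and $\sqrt{1/6}$. The classical orthant probability for three Gaussian variables is $1/8$ plus $1/(4\pi)$ times the sum of the arcsines of their correlations. Therefore
\[
\Phi_4(0)=1-\frac{12}{\pi}\sqrt{\frac25}\Big(\frac\pi2-\arcsin\sqrt{\tfrac58}-\arcsin\sqrt{\tfrac5{12}}+\arcsin\sqrt{\tfrac16}\Big)=0.08702\ldots,
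\]
and $\lambda_6=1-(30/\pi)\sqrt{3/2}\,\Phi_4(0)=-0.0177\ldots$.

\subsection{The range $r<1/K$ for $K=5$ and $K\ge7$}\label{app:fourier}
\paragraph{An integral formula.}
For $0<r<1/K$ put $\beta=K/(1-Kr)$, $\gamma=\beta-K>0$ and $n=K-1$. Define
\[
\psi(s,\omega)=2\int_s^\infty\phi(y)\cos\omega y\,dy,\qquad\theta=\omega s,\qquad c_0=\sqrt{2/\pi}.
\]
The density of $X$ is
\[
\sqrt{\frac\beta\gamma}\,e^{-(\sum_kX_k)^2/(2\gamma)}\prod_k\phi(X_k)
=\sqrt{\frac{\beta}{2\pi}}\int_{\mathbb R}e^{-\gamma\omega^2/2}\prod_k\phi(X_k)e^{i\omega X_k}\,d\omega .
\]
Since $F=\int_0^\infty2s\,P(\min_k|X_k|>s)\,ds$ and $d\beta/dr=d\gamma/dr=\beta^2$, we get
\begin{align*}
F&=\sqrt{\frac\beta{2\pi}}\int_0^\infty\!\!\int_{\mathbb R}2s\,e^{-\gamma\omega^2/2}\psi^K\,d\omega\,ds,\\
F'&=\frac{\beta^{3/2}}{\sqrt{2\pi}}\int_0^\infty\!\!\int_{\mathbb R}s\,(1-\beta\omega^2)\,e^{-\gamma\omega^2/2}\psi^K\,d\omega\,ds .
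\end{align*}
Integration by parts gives $\partial_\omega\psi=-\omega\psi-2\phi(s)\sin\theta$. Using this in $\int_{\mathbb R}\partial_\omega(\omega e^{-\gamma\omega^2/2}\psi^K)\,d\omega=0$, we find
\begin{equation}
F'(r)=\frac{4K\beta^{3/2}}{\sqrt{2\pi}}\,I,\qquad
I=\int_0^\infty\!\!\int_0^\infty e^{-\gamma\omega^2/2}\,\Psi_n\,ds\,d\omega,\label{eq:I}
\end{equation}
where $\Psi_n=\phi(s)\,\theta\sin\theta\;\psi^n$. We show that the positive contribution of small $s$ exceeds all negative contributions.

\paragraph{The main term.}
Fix $\omega>0$ and put $E=e^{-\omega^2/2}$ and $s_1=\pi/(2\omega)$. On $[0,s_1]$, $\psi$ decreases from $E$. Its value at $s_1$ is negative, being an alternating sum of terms of decreasing size with a negative first term. Let $s_0(\omega)<s_1$ be its zero. On $[0,s_0]$, the variable $y=E-\psi$ satisfies $dy=2\phi(s)\cos\theta\,ds$ and $y\le c_0s$. Since $\theta\tan\theta\ge\theta^2$,
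\[
\int_0^{s_0}\Psi_n\,ds\ge\frac{\omega^2}{2c_0^2}\int_0^Ey^2(E-y)^n\,dy
=\frac{\pi\,\omega^2e^{-(n+3)\omega^2/2}}{2(n+1)(n+2)(n+3)}=:j_n(\omega).
\]
The region $s<s_0$ thus contributes to $I$ at least
\begin{equation}
P_n(\gamma)=\frac{(\pi/2)^{3/2}}{(n+1)(n+2)(n+3)(n+3+\gamma)^{3/2}} .
\end{equation}
We have $P_6(0)>1.44\times10^{-4}$ and $P_7(0)>8.64\times10^{-5}$. For $n\ge7$, we have $P_{n+1}(0)/P_n(0)\ge\frac8{11}(\frac{10}{11})^{3/2}>0.63$.

\paragraph{Bounds on $\psi$.}
Write
\[
\psi=c_0e^{-s^2/2}\,\mathrm{Re}\Big[e^{i\theta}\int_0^\infty e^{-y^2/2-(s-i\omega)y}\,dy\Big]
\]
and rotate the path to the ray $\arg y=\pi/4$. On that ray the integrand has modulus $e^{-(s+\omega)|y|/\sqrt2}$. Hence
\begin{equation}
|\psi|\le\frac{\sqrt2\,c_0\,e^{-s^2/2}}{s+\omega}.\label{eq:psi1}
\end{equation}
On $[s_0,s_1]$, $|\psi|$ is largest at $s_1$. Since $s_1+\omega\ge\sqrt{2\pi}$, it follows that
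\begin{equation}
|\psi|\le\frac{\sqrt2}{\pi}\,e^{-\pi^2/(8\omega^2)}<0.46\qquad(s\ge s_0).\label{eq:psi2}
\end{equation}

\paragraph{The region $s\ge s_0$, $\omega\le1$.}
Here $|\psi|<0.132$ by Eq.~(\ref{eq:psi2}). Using $|\theta\sin\theta|\le\omega^2s^2$, we get $\int_{s_0}^\infty|\Psi_n|\,ds\le0.132^n\omega^2/2\le\varepsilon_nj_n(\omega)$, where
\[
\varepsilon_n=0.132^n\,e^{(n+3)/2}(n+1)(n+2)(n+3)/\pi .
\]
This sequence decreases for $n\ge6$, with $\varepsilon_6<0.08$ and $\varepsilon_7<0.024$.

Let $Q_n$ be the integral of the negative part of $\Psi_n$ over the remaining region $s\ge s_0$, $\omega\ge1$. In that region, $e^{-\gamma\omega^2/2}\le e^{-\gamma/2}\le P_n(\gamma)/P_n(0)$. Therefore
\begin{equation}
I\ge P_n(\gamma)\Big(1-\varepsilon_n-\frac{Q_n}{P_n(0)}\Big).\label{eq:Ibound}
\end{equation}

\paragraph{$K\ge8$.}
We bound the integral of $|\Psi_7|$ over the remaining region in two parts.

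For $\theta\ge\pi/2$, use Eq.~(\ref{eq:psi1}) and the variables $(s,\theta)$. The inequality of arithmetic and geometric means gives $(s^2+\theta)^7\ge7^76^{-6}s^2\theta^6$. This part is thus at most
\begin{align*}
2^{5/2}c_0^8\int_0^\infty\!\!\int_{\pi/2}^\infty\frac{\theta\,s^6e^{-4s^2}}{(s^2+\theta)^7}\,d\theta\,ds
&\le2^{5/2}c_0^8\cdot\frac{6^6}{7^7}\cdot\frac{3\sqrt\pi}{256}\cdot\frac{4}{\pi^4}\\
&<4.5\times10^{-5}.
\end{align*}

For $s_0\le s\le s_1$ we have
\[
0\le-\psi\le\frac{c_0\sin\theta}{\omega}-E\le\zeta(\omega)\sin\theta,\qquad \zeta(\omega)=\frac{c_0}\omega-E .
\]
We claim that $\zeta\le0.28$ on $[1,\infty)$. We have $\zeta(1)<0.2$, $\zeta(\infty)=0$ and $\zeta'=(\omega^3E-c_0)/\omega^2$. The function $\omega^3E$ increases up to $\sqrt3$ and then decreases, and at $\omega=2.35$ it equals $0.820\ldots>c_0$. An interior maximum of $\zeta$ therefore lies at some $\omega>2.35$, where $\zeta=c_0(\omega^{-1}-\omega^{-3})<0.279$. This proves the claim.

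The integrals $S_j=\int_0^{\pi/2}\theta\sin^j\theta\,d\theta$ satisfy $S_0=\pi^2/8$ and $S_j=\frac{j-1}{j}S_{j-2}+j^{-2}$, so $S_8<0.56$. The second part is thus at most
\begin{align*}
\frac{c_0}2\,S_8\int_1^\infty\min\Big(0.28,\frac{c_0}\omega\Big)^7\frac{d\omega}\omega
&=\frac{c_0}2\,S_8\cdot0.28^7\Big(\ln\frac{c_0}{0.28}+\frac17\Big)\\
&<3.6\times10^{-5}.
\end{align*}

By Eq.~(\ref{eq:psi2}), $Q_n\le0.46^{\,n-7}\times8.1\times10^{-5}$ for $n\ge7$. Hence $Q_n/P_n(0)<0.94$, and Eq.~(\ref{eq:Ibound}) gives $I>0.03\,P_n(\gamma)$.

\paragraph{$K=7$.}
For even $n$, $\Psi_n$ can be negative only if $\theta>\pi$. Put $\chi_n=(n+1)\pi^2/2$. Using Eq.~(\ref{eq:psi1}) with $s+\omega\ge\omega$, we get
\begin{equation}
\int_{\pi/\omega}^\infty|\Psi_n|\,ds\le\frac{2^{n/2-1}c_0^{n+1}}{n+1}\,\omega^{1-n}e^{-\chi_n/\omega^2}.\label{eq:even}
\end{equation}
Integration over $\omega$ gives $Q_6\le2c_0^7/(7\chi_6^2)<5\times10^{-5}$. By Eq.~(\ref{eq:Ibound}), $I>0.5\,P_6(\gamma)$.

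Thus $F'>0$ on $(0,1/K)$ for all $K\ge7$. The lower bounds have positive limits as $\gamma\to0$, so $\lambda_K>0$ as well.

\paragraph{$K=5$.}
The remaining range $r\ge1/105$ corresponds to $\gamma\ge1/4$. We use Eq.~(\ref{eq:even}) and the inequality $\chi_4/(2\omega^2)+\gamma\omega^2/2\ge\sqrt{\chi_4\gamma}$. The negative contribution to $I$ is then at most
\[
\frac{2c_0^5}{5}\,e^{-\sqrt{\chi_4\gamma}}\int_0^\infty\omega^{-3}e^{-\chi_4/(2\omega^2)}\,d\omega=\frac{2c_0^5}{5\chi_4}\,e^{-\sqrt{\chi_4\gamma}} .
\]
At $\gamma=1/4$ this is less than $4.4\times10^{-4}$, while $P_4(1/4)>4.8\times10^{-4}$. The ratio of this bound to $P_4(\gamma)$ decreases with $\gamma$, because $3\sqrt\gamma<\sqrt{\chi_4}\,(7+\gamma)$. Hence $I>0$. This completes the proof of Lemma \ref{lem:sign}. \qed

\section{Large number of teachers}\label{app:K}
This appendix proves Lemma \ref{lem:K}. We use $h$, $p$ and $\tau=r-1/K>0$ from Appendix~\ref{app:sign}. From $F=\int h\,\phi_\tau\,dy$ we obtain
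\[
\Lambda(r)=\frac r\tau\Big(\frac{M(\tau)}\tau-1\Big),\qquad
M(\tau)=\frac{\int y^2h(y)\phi_\tau(y)\,dy}{\int h(y)\phi_\tau(y)\,dy}.
\]
The derivative of $M$ is the variance of $y^2$ under the normalized weight $h\phi_\tau$, divided by $2\tau^2$. Thus $M$ increases. Whenever $M(\tau_1)\ge\tau_0$, it follows that
\begin{equation}
\Lambda(r)\ge M(\tau_1)/\tau_0-1\qquad(\tau_1\le\tau\le\tau_0).\label{eq:mono}
\end{equation}

\paragraph{Proof of (i).}
We have $h(y)=\int_0^\infty2s(1-p)^Kds\le1+y^2$. By Eq.~(\ref{eq:p}), $p\ge s\phi(y)$ for $s\le1$. The part $s\le1$ of the integral is therefore at most $2/(K\phi(y))^2$, and the part $s>1$ is at most $(1+y^2)e^{-(K-1)\phi(y)}$. Hence, with an absolute constant $c_1$,
\begin{equation}
K^2h(y)\le c_1(1+y^2)\,e^{y^2}.\label{eq:hup}
\end{equation}
Substituting $s=\sigma/K$ in the first part and using dominated convergence gives
\[
K^2h(y)\to\int_0^\infty2\sigma e^{-2\phi(y)\sigma}\,d\sigma=\pi e^{y^2}.
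\]
By Eq.~(\ref{eq:hup}), we may integrate this limit against $\phi_\tau$ and its $\tau$-derivatives, uniformly for $\tau$ in compact subsets of $(0,1/2)$. Since $\int e^{y^2}\phi_\tau\,dy=(1-2\tau)^{-1/2}$, this proves (i).

\paragraph{Proof of (ii).}
The same argument gives $M(\tau_1)\to\tau_1/(1-2\tau_1)$ for $\tau_1<1/2$. Choose $\tau_1$ such that this limit exceeds $\tau_0(H+1)$, take $r_1\in(\tau_1,1/2)$, and apply Eq.~(\ref{eq:mono}).

\paragraph{Proof of (iii).}
Put $\ell=\sqrt{2\ln K}$. Since $P(g_1>\ell)\le1/(2K)$, all the $g_k$ are at most $\ell$ with probability at least $1/2$. By symmetry,
\begin{equation}
h(y)\ge\tfrac12(|y|-\ell)_+^2 .\label{eq:hlow}
\end{equation}

Fix $\tau_1>1/2$ and $0<\delta<1$. Integrating Eq.~(\ref{eq:hlow}) over $[\ell+1,\ell+2]$ gives $\int h\,\phi_{\tau_1}dy\ge\exp(-\ell^2/(2\tau_1)-O(\ell))$. By Eq.~(\ref{eq:hup}), the part $|y|\le(1-\delta)\ell$ of this integral is at most
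\[
\exp\Big[-\ell^2+\Big(1-\frac1{2\tau_1}\Big)(1-\delta)^2\ell^2+O(\ell)\Big],
\]
which is negligible in comparison. Hence $M(\tau_1)\ge(1-o(1))\ell^2$. Equation (\ref{eq:mono}) with $\tau_1=(1+\varepsilon)/2$ gives the first inequality.

For the second, let $\tau\ge\tau_0\ge1$, $g\sim\mathcal N(0,1)$ and $\ell_0=\ell/\sqrt{\tau_0}$. Equation (\ref{eq:hlow}) and $h(y)\le1+y^2$ give, uniformly in $\tau$,
\begin{align*}
\av{h(\sqrt\tau g)}&\ge\frac\tau2\av{(|g|-\ell_0)_+^2}\ge\tau\,e^{-\ell_0^2/2-O(\ell)},\\
\av{g^2h(\sqrt\tau g)\,1_{\{|g|>(1+\delta)\ell_0\}}}&\le\tau\,e^{-(1+\delta)^2\ell_0^2/2+O(\ell)} .
\end{align*}
Therefore $M(\tau)/\tau\le(1+\delta)^2\ell_0^2+o(1)$, uniformly in $\tau\ge\tau_0$. Since $r/\tau\le1+1/K$ and $\delta$ is arbitrary, the second inequality follows. \qed

\end{document}
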